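# Global convergence and complexity of a damped preconditioned Polak–Ribière method with strong Wolfe linesearch

Claude

*Autonomous unpublished manuscript*

**Abstract** Al-Baali, Caliciotti, Fasano and Roma proved that their damped preconditioned Polak–Ribière method has a stationary limit point. They assumed, among other things, that the steps tend to zero and that the preconditioners have uniformly bounded spectra. We show that both hypotheses can be removed when their first damped vector, with bounded scaling parameter, is used in the conjugate gradient coefficient and in their quasi–Newton preconditioner. We require strong Wolfe steps along descent directions, and a function which is bounded below and has a Lipschitz gradient on the initial level set. A gradient of norm at most $\varepsilon$ is then found in $O(\varepsilon^{-2})$ iterations, which is the optimal dimension-free order. The whole sequence of gradients tends to zero if the level set is compact, and the function values converge linearly under the Polyak–Łojasiewicz inequality. We also extend the original theorem to the second damped vector and to $C^1$ functions. Finally, smooth planar examples show that three closely related variants can fail under the strong Wolfe conditions, for a suitable initial preconditioner and suitable steps.

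**Keywords** Nonconvex unconstrained optimization, Polak–Ribière method, damped techniques, quasi–Newton preconditioners, iteration complexity.

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is continuously differentiable and possibly nonconvex. Among the Nonlinear Conjugate Gradient (NCG) methods for (1.1), the Polak–Ribière (PR) method is one of the most effective. However, Powell [18] showed that it can cycle without approaching a stationary point.

Several remedies are known. Gilbert and Nocedal [12] truncate the PR coefficient at zero and obtain $\liminf\|g_k\|=0$ under the Wolfe conditions and a sufficient descent condition, which was relaxed in [9]. Grippo and Lucidi [13] design a special linesearch for which every limit point is stationary. Preconditioning is included in a strong convergence framework in [5], under conditions imposed on the preconditioners. Complexity bounds of order $\varepsilon^{-2}$ are available for NCG schemes which test the quality of each direction and replace it when the test fails (see e.g. [7], [14]).

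Al-Baali, Caliciotti, Fasano and Roma [1] (see also [2]) brought Powell's damping [17] into this setting. They proposed two damped versions $\widehat y_k^{(1)}$ and $\widehat y_k^{(2)}$ of the gradient difference. These may enter the PR coefficient, the quasi–Newton preconditioner of [4], or both. Their convergence result [1, Proposition 1] concerns the damped preconditioned PR method (D-PR-PNCG) with $\widehat y_k^{(1)}$. It assumes that the level set $\mathcal L_1=\{x: f(x)\le f(x_1)\}$ is compact, that the gradient is Lipschitz on a ball containing it, and that the eigenvalues of the preconditioners stay in a fixed compact interval of positive numbers. If moreover

$$\text{(i) } x_k\in\mathcal L_1,\qquad \text{(ii) } \frac{|g_k^\top p_k|}{\|p_k\|}\to0,\qquad \text{(iii) } \alpha_k\|p_k\|\to0, \tag{1.2}$$

then $\liminf\|g_k\|=0$. The strong Wolfe linesearch used in the experiments of [1] does not enforce (iii). No rate is given there, and the analysis of $\widehat y_k^{(2)}$ is left open.

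We improve this result in three ways.

- *Convergence with the standard linesearch* (Theorem 1, our main result). Let $\widehat y_k^{(1)}$, with bounded scaling parameter, enter both the coefficient and the preconditioner. Let $f$ be bounded below, with a Lipschitz gradient on $\mathcal L_1$. Then any strong Wolfe steps along descent directions give an $O(\varepsilon^{-2})$ iteration bound, and $\lim\|g_k\|=0$ if $\mathcal L_1$ is compact. Neither (1.2) nor eigenvalue bounds are assumed, and no sufficient descent or angle test is needed.
- *Extension of the original statement* (Corollary 1). Under (1.2), compactness and the eigenvalue bounds, the conclusion of [1] holds for both damped vectors, without Lipschitz continuity.
- *Counterexamples* (Theorem 2). For a suitable initial preconditioner and suitable strong Wolfe steps, convergence can fail if damping is used only in the preconditioner, or only in the coefficient. It can also fail if $\widehat y_k^{(2)}$ is used in both with damping parameter $\sigma\ge0.8$, which includes the value adopted in [1].

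Some ingredients are classical. The identity $y^\top Mg=s^\top g$, valid when $My=s$, underlies variable metric preconditioning [3] and the conjugacy condition of [10]. Adding a multiple of the step to the gradient difference is the device used by Li and Fukushima [15] for nonconvex BFGS. Eigenvalue bounds for limited memory matrices go back to [16]. These ideas would suffice for exact linesearches, where the method of Theorem 1 reduces to a quasi–Newton method. With inexact linesearches the conjugate gradient term remains, and no uniform angle bound is at hand. We control this term by a product inequality (Proposition 2).

Section 2 recalls the method, and Section 3 studies the damped preconditioner. Section 4 contains the convergence analysis and Section 5 the counterexamples. Section 6 gives some conclusions, and an interpolation lemma is proved in the Appendix.

We write $g=\nabla f$, $g_k=g(x_k)$, $f_k=f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Norms are Euclidean and all preconditioners are symmetric. The extreme eigenvalues of $A$ are $\lambda_m(A)$ and $\lambda_M(A)$.

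## 2 Preliminaries

This section describes the algorithm, the two damped vectors and the preconditioner.

### 2.1 The D-PR-PNCG algorithm

Fix $0<c_1<c_2<1$.

**Step 1.** Choose $x_1$ and $M_1\succ0$. Stop if $g_1=0$. Otherwise set $p_1=-M_1g_1$ and $k=1$.

**Step 2.** Set $x_{k+1}=x_k+\alpha_kp_k$, where $\alpha_k>0$ satisfies the strong Wolfe conditions

$$f_{k+1}\le f_k+c_1\alpha_kg_k^\top p_k,\qquad |g_{k+1}^\top p_k|\le c_2|g_k^\top p_k|. \tag{2.1}$$

**Step 3.** Stop if $g_{k+1}=0$. Otherwise compute $\widehat y_k$, $M_{k+1}\succ0$ and

$$p_{k+1}=-M_{k+1}g_{k+1}+\beta_kp_k,\qquad \beta_k=\theta_k\,\frac{\widehat y_k^\top M_{k+1}g_{k+1}}{g_k^\top M_kg_k}, \tag{2.2}$$

where $\theta_k\in[0,1]$ is any number for which $g_{k+1}^\top p_{k+1}<0$. Increase $k$ by one and return to Step 2.

The method of [1] has $\theta_k=1$. We introduce $\theta_k$ because Step 2 needs a descent direction, which the PR formula does not always provide. Every run of the original method along descent directions is covered. The value $\theta_k=0$ is always admissible, so one may keep $\theta_k=1$ unless descent is lost. The algorithm is then well defined for every $C^1$ function which is bounded below.

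### 2.2 The damped vectors

Let $\sigma\in(0,1)$ and $1\le\eta_k\le\bar\eta$. A bound on $\eta_k$ is also used implicitly in the proof in [1], where the default values are $\sigma=0.8$ and $\eta_k=4$. The first damped vector is

$$\widehat y_k^{(1)}=\varphi_ky_k+(1-\varphi_k)\eta_ks_k,\qquad 
\varphi_k=\begin{cases}\dfrac{\sigma\eta_k\|s_k\|^2}{\eta_k\|s_k\|^2-s_k^\top y_k}&\text{if } s_k^\top y_k<(1-\sigma)\|s_k\|^2,\\[2mm] 1&\text{otherwise.}\end{cases} \tag{2.3}$$

The second one is

$$\widehat y_k^{(2)}=\varphi_ky_k-(1-\varphi_k)\alpha_kg_k,\qquad 
\varphi_k=\begin{cases}\dfrac{\sigma\alpha_ks_k^\top g_k}{\alpha_ks_k^\top g_k+s_k^\top y_k}&\text{if } s_k^\top y_k<-(1-\sigma)\alpha_ks_k^\top g_k,\\[2mm] 1&\text{otherwise.}\end{cases} \tag{2.4}$$

### 2.3 The preconditioner

We use the preconditioner of [4] with the parameters in [1, (2.10)]. Each pair is stored in its damped form $(s_j,\widehat y_j)$. Given a memory $m\ge0$, put $b_j=s_j^\top\widehat y_j$ and

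$$A_k=\frac{b_k}{\|\widehat y_k\|^2}I+\sum_{j=\max\{1,k-m\}}^k\frac{s_js_j^\top}{b_j},\qquad \omega_k=\frac{b_k}{2\,\widehat y_k^\top A_k\widehat y_k},\qquad v_k=s_k-\omega_kA_k\widehat y_k .$$

In this notation the preconditioner is

$$M_{k+1}=\omega_kA_k+\frac{2}{b_k}v_kv_k^\top. \tag{2.5}$$

It is positive definite when the numbers $b_j$ are positive. Since $v_k^\top\widehat y_k=b_k/2$, it satisfies the damped secant equation

$$M_{k+1}\widehat y_k=s_k. \tag{2.6}$$

## 3 Properties of the damped preconditioner

We first show that the bounds

$$\lambda I\preceq M_k\preceq\Lambda I\quad\text{for all }k,\qquad 0<\lambda\le\Lambda, \tag{3.1}$$

which are a hypothesis in [1], follow from the damping (2.3).

**Assumption 1**

a) $f\in C^1(\mathbb R^n)$ and $f^*=\inf f>-\infty$.

b) There is $L>0$ such that $\|g(x)-g(x')\|\le L\|x-x'\|$ for all $x,x'\in\mathcal L_1$.

**Proposition 1** *Let Assumption 1 hold, and let the algorithm use (2.3) and (2.5). Put $\mu=1-\sigma$ and $K=\max\{L,\bar\eta\}$. Then (3.1) holds with*

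$$\lambda=\min\Big\{\lambda_m(M_1),\frac{\mu^3}{2(m+2)K^4}\Big\},\qquad \Lambda=\max\Big\{\lambda_M(M_1),\frac{m+6}{\mu}\Big\}. \tag{3.2}$$

*Proof:* In the first case of (2.3), the denominator exceeds $(\eta_k-\mu)\|s_k\|^2\ge\sigma\eta_k\|s_k\|^2$. Hence $\varphi_k\in(0,1)$, and substitution gives $b_k=\mu\eta_k\|s_k\|^2$. By (2.1) the iterates lie in $\mathcal L_1$. In both cases we therefore have

$$b_k\ge\mu\|s_k\|^2,\qquad \|\widehat y_k\|\le K\|s_k\|.$$

With the Cauchy–Schwarz inequality, this gives $\mu/K^2\le b_k/\|\widehat y_k\|^2\le\|s_k\|^2/b_k\le1/\mu$. Thus

$$\frac{\mu}{K^2}I\preceq A_k\preceq\frac{m+2}{\mu}I,\qquad \omega_k\ge\frac{b_k}{2\|\widehat y_k\|^2\|A_k\|}\ge\frac{\mu^2}{2(m+2)K^2}.$$

The lower bound follows from $M_{k+1}\succeq\omega_kA_k$.

The identity term of $A_k$ and the term $j=k$ each contribute $b_k$ to $\widehat y_k^\top A_k\widehat y_k$. So $\omega_k\le1/4$, and

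$$\|\omega_kA_k\widehat y_k\|^2\le\omega_k^2\|A_k\|\,\widehat y_k^\top A_k\widehat y_k\le\|A_k\|b_k/8.$$

Consequently $\|v_k\|^2\le2\|s_k\|^2+\|A_k\|b_k/4$, and $\|M_{k+1}\|\le\frac34\|A_k\|+4/\mu\le(m+6)/\mu$. □

## 4 Convergence properties of the D-PR-PNCG method

Throughout this section we write $\kappa=\Lambda/\lambda$ and

$$q_k=g_k^\top M_kg_k,\qquad e_k=|\beta_k|q_k,\qquad \pi_k=\frac{|g_k^\top p_k|}{\|p_k\|},\qquad \pi_k^+=\frac{|g_{k+1}^\top p_k|}{\|p_k\|},\qquad \pi_0^+=0 .$$

Thus $\pi_k$ and $\pi_k^+$ are the absolute slopes of $f$ at the two ends of the $k$-th step.

### 4.1 An estimate independent of the linesearch

The next result is purely algebraic. Its starting identity is the one used in [9] to dispense with sufficient descent.

**Proposition 2** *Let $g_1,\dots,g_{N+1}$ and $p_1,\dots,p_N$ be nonzero. Suppose that $p_1=-M_1g_1$ and $p_{k+1}=-M_{k+1}g_{k+1}+\beta_kp_k$, with arbitrary real $\beta_k$ and matrices satisfying (3.1). Then*

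$$\prod_{k=1}^N T_k\ge1,\qquad\text{where}\quad T_k=\frac{\sqrt\Lambda\,(\pi_{k-1}^++\pi_k)}{\sqrt{q_k}}+\frac{e_k}{\sqrt{q_kq_{k+1}}}. \tag{4.1}$$

*Moreover,*

$$\min_{k\le N+1}\|g_k\|^2\le\kappa\Big(\frac1N\sum_{k=1}^N(\pi_k+\pi_k^+)\Big)^2+\frac{2}{\lambda N}\sum_{k=1}^Ne_k. \tag{4.2}$$

*Proof:* Set $\beta_0p_0=0$ and $U_k=\sqrt\Lambda+\|\beta_{k-1}p_{k-1}\|/\sqrt{q_k}$. Since $\|M_kg_k\|\le\sqrt{\Lambda q_k}$, both $\|p_k\|$ and $\|\beta_{k-1}p_{k-1}\|$ are at most $U_k\sqrt{q_k}$. The recurrence gives

$$q_k=-g_k^\top p_k+g_k^\top(\beta_{k-1}p_{k-1})\le\pi_k\|p_k\|+\pi_{k-1}^+\|\beta_{k-1}p_{k-1}\|. \tag{4.3}$$

Hence $1/U_k\le(\pi_{k-1}^++\pi_k)/\sqrt{q_k}$. On the other hand,

$$U_{k+1}=\sqrt\Lambda+\frac{e_k\|p_k\|}{q_k\sqrt{q_{k+1}}}\le U_k\Big(\frac{\sqrt\Lambda}{U_k}+\frac{e_k}{\sqrt{q_kq_{k+1}}}\Big)\le U_kT_k .$$

Since $U_{N+1}\ge\sqrt\Lambda=U_1$, we obtain (4.1).

Let $\gamma=\min_{k\le N+1}\|g_k\|$. Denote by $\bar\pi$ and $\bar e$ the means of $\pi_k+\pi_k^+$ and of $e_k$ over $1\le k\le N$. By the arithmetic–geometric mean inequality, the mean of the $T_k$ is at least one. Since $q_k\ge\lambda\gamma^2$, it follows that

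$$\gamma^2\le\sqrt\kappa\,\bar\pi\gamma+\bar e/\lambda\le\tfrac12\gamma^2+\tfrac12\kappa\bar\pi^2+\bar e/\lambda,$$

which gives (4.2). □

A first consequence is an extension of [1, Proposition 1] which includes the second damped vector.

**Corollary 1** *Let $f\in C^1(\mathbb R^n)$ with $\mathcal L_1$ compact, and let (3.1) hold. Consider an infinite sequence $x_{k+1}=x_k+\alpha_kp_k$, with $g_k\neq0$ and $p_k\ne0$, where $p_1=-M_1g_1$ and (2.2) holds. Let $\widehat y_k$ be $\widehat y_k^{(1)}$ (with $\eta_k\le\bar\eta$) or $\widehat y_k^{(2)}$, with any $\varphi_k,\theta_k\in[0,1]$. If the steplengths $\alpha_k>0$ satisfy (1.2), then $\liminf\|g_k\|=0$.*

*Proof:* Otherwise there are constants such that $0<\gamma\le\|g_k\|\le\Gamma$ for all $k$. Since $s_k\to0$ and $g$ is uniformly continuous on $\mathcal L_1$, we have $y_k\to0$. Thus $\pi_k\to0$, $\pi_k^+\le\pi_k+\|y_k\|\to0$ and $\widehat y_k^{(1)}\to0$. By (4.3),

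$$\lambda\gamma^2\le\Gamma\|p_k\|+\pi_{k-1}^+(\|p_k\|+\Lambda\Gamma),$$

so $\liminf\|p_k\|>0$. Then (iii) gives $\alpha_k\to0$, and $\widehat y_k^{(2)}\to0$ as well. In both cases $e_k\le\Lambda\Gamma\|\widehat y_k\|\to0$. The right-hand side of (4.2) therefore tends to zero, a contradiction. □

### 4.2 Convergence under the strong Wolfe conditions

In the last proof, condition (iii) served to make $\pi_k^+$ and $e_k$ small. When (2.6) holds, the strong Wolfe conditions control both quantities, however long the steps are.

**Theorem 1** *Let Assumption 1 hold. Let the algorithm of Section 2.1 use the damped vector (2.3) and the preconditioner (2.5). Let $\lambda,\Lambda$ be given by (3.2). In a) and c), $N\ge1$ is any index for which $x_{N+1}$ is generated.*

*a) We have*

$$\min_{k\le N+1}\|g_k\|^2\le\frac{C\,(f_1-f^*)}{N},\qquad C=\frac1{c_1}\Big(\frac{\kappa L(1+c_2)^2}{1-c_2}+\frac{2c_2}{\lambda}\Big). \tag{4.4}$$

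*Hence a point with $\|g_k\|\le\varepsilon$ is found within $\lceil C(f_1-f^*)\varepsilon^{-2}\rceil$ iterations.*

*b) If $\mathcal L_1$ is compact and the sequence is infinite, then $\sum_k\|g_k\|^4<\infty$. In particular $\lim\|g_k\|=0$, and every limit point of $\{x_k\}$ is stationary.*

*c) Suppose that $\|g(x)\|^2\ge2\zeta(f(x)-f^*)$ on $\mathcal L_1$ for some $\zeta>0$. Then*

$$f_{N+1}-f^*\le \exp(-Nd_*)\,(f_1-f^*),$$

*where $d_*>0$ solves $\exp(d)\,(2C_1\sqrt d+C_2d)=1$, with*

$$C_1^2=\frac{\kappa L}{2\zeta c_1(1-c_2)},\qquad C_2=\frac{c_2}{2c_1\lambda\zeta}.$$

*The same conclusions hold for any vectors $\widehat y_k$ and preconditioners which satisfy (2.6) and (3.1), with the constants $\lambda,\Lambda$ of (3.1).*

*Proof:* By Proposition 1, it suffices to prove the last statement. Put $\delta_k=-s_k^\top g_k>0$. The first condition in (2.1) gives

$$\delta_k\le\frac{f_k-f_{k+1}}{c_1},\qquad \sum_k\delta_k\le\frac{f_1-f^*}{c_1}. \tag{4.5}$$

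The second gives $(1-c_2)|g_k^\top p_k|\le y_k^\top p_k\le L\alpha_k\|p_k\|^2$. We thus have the usual Zoutendijk bounds

$$\pi_k^2\le\frac{L\delta_k}{1-c_2},\qquad \pi_k^+\le c_2\pi_k. \tag{4.6}$$

By (2.6) and the symmetry of $M_{k+1}$,

$$\beta_k=\theta_k\frac{s_k^\top g_{k+1}}{q_k},\qquad\text{so that}\qquad e_k\le|s_k^\top g_{k+1}|\le c_2\delta_k. \tag{4.7}$$

Parts a) and c) are trivial if $g_{N+1}=0$, so we exclude this case.

a) By (4.2), the Cauchy–Schwarz inequality, (4.6) and (4.7),

$$\min_{k\le N+1}\|g_k\|^2\le\frac1N\sum_{k=1}^N\Big(\kappa(1+c_2)^2\pi_k^2+\frac{2e_k}{\lambda}\Big)\le\frac{c_1C}{N}\sum_{k=1}^N\delta_k.$$

Now (4.4) follows from (4.5).

b) Formula (4.7) shows that the conjugate gradient term makes a nonnegative contribution to the slope:

$$g_{k+1}^\top p_{k+1}=-q_{k+1}+\theta_k\alpha_k\frac{(g_{k+1}^\top p_k)^2}{q_k}\ge-q_{k+1}.$$

All directions are descent directions and $g_1^\top p_1=-q_1$. Hence $|g_k^\top p_k|\le q_k$ for every $k$, and

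$$\|\beta_kp_k\|\le\frac{|g_{k+1}^\top p_k|}{q_k}\,\|s_k\|\le c_2\|s_k\|.$$

Therefore $\|\beta_kp_k\|$ and $\|p_k\|$ are bounded by $\bar p=\Lambda\max_{\mathcal L_1}\|g\|+\operatorname{diam}\mathcal L_1$. By (4.3),

$$\lambda\|g_k\|^2\le q_k\le\bar p\,(\pi_k+\pi_{k-1}^+).$$

The right-hand side is square summable by (4.5) and (4.6).

c) Put $F_k=f_k-f^*$, which is positive because $g_k\neq0$. Let $d_k=\ln(F_k/F_{k+1})>0$ and $d_0=0$. Then $q_k\ge2\lambda\zeta F_k$ and $F_k-F_{k+1}\le F_kd_k$. From (4.5)–(4.7) we obtain

$$\frac{\sqrt\Lambda\,\pi_k}{\sqrt{q_k}}\le C_1\sqrt{d_k},\qquad \frac{\sqrt\Lambda\,\pi_{k-1}^+}{\sqrt{q_k}}\le C_1\sqrt{d_{k-1}}\exp\Big(\frac{d_{k-1}}2\Big),\qquad \frac{e_k}{\sqrt{q_kq_{k+1}}}\le C_2d_k\exp\Big(\frac{d_k}2\Big).$$

Hence

$$T_k\le\exp\Big(\frac{d_{k-1}+d_k}{2}\Big)\big(C_1\sqrt{d_{k-1}}+C_1\sqrt{d_k}+C_2d_k\big).$$

Let $\bar d$ be the mean of $d_1,\dots,d_N$. By (4.1), the arithmetic–geometric mean inequality and the concavity of the square root,

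$$1\le\Big(\prod_{k=1}^NT_k\Big)^{1/N}\le\exp(\bar d)\big(2C_1\sqrt{\bar d}+C_2\bar d\big).$$

The right-hand side increases with $\bar d$, so $\bar d\ge d_*$. Finally, $F_{N+1}=\exp(-N\bar d)F_1$. □

The constant $C$ does not depend on $n$, and among such bounds the order in a) is optimal. Indeed, Carmon, Duchi, Hinder and Sidford [6, Theorem 1 and its proof] show the following for an absolute constant $c>0$. Given $L,\Delta,\varepsilon>0$, there is a function, in a suitable dimension, with $L$-Lipschitz gradient and $f(0)-f^*\le\Delta$. On this function, any sequence which starts at the origin and stays in the span of its previous gradients needs at least $cL\Delta\varepsilon^{-2}$ terms to reach $\|g\|\le\varepsilon$. For $x_1=0$ and $M_1=I$, the iterates defined by (2.2), (2.3) and (2.5) form such a sequence, whatever the steplengths.

## 5 Other uses of damping: counterexamples

We now show that Theorem 1 does not extend to three other variants considered in [1]. All of them have $\theta_k=1$.

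- **(A)** The *unmodified preconditioned* method: (2.2) uses $y_k$, and $M_2,M_3,\dots$ are arbitrary positive definite matrices. They may be built from either damped vector.
- **(B)** The *modified* method: (2.2) uses $\widehat y_k^{(1)}$, with any $\sigma\in(0,1)$ and $\eta_k\ge1$, and $M_k=I$ for $k\ge2$.
- **(C)** The second damped vector (2.4) is used in both (2.2) and (2.5), with any $m\ge0$ and any $\sigma\in[4/5,1)$.

**Theorem 2** *For each of (A), (B) and (C), there exist $f\in C^\infty(\mathbb R^2)$ with compact level sets and bounded Hessian, a point $x_1$, a matrix $M_1\succ0$ and an infinite run such that:*

- *every $p_k$ is a descent direction;*
- *every $x_{k+1}$ is a strict local minimizer of $f$ on the search line, and satisfies (2.1) for all $0<c_1<c_2<1$;*
- $\inf_k\|g_k\|>0$.

The construction follows the idea of Powell [18] and Dai [8], whose iterates approach a cycle on a line. The fact that conjugacy determines the search ray in the plane also comes from that work. Diao [11] gives a planar example for arbitrary Wolfe constants, with unbounded iterates. Case (A) is therefore close to known results. Cases (B) and (C) need additional arguments, because damping can destroy conjugacy.

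*Proof:* Let $0<\xi\le1/4$. Put $a_k=\bar a_k+\xi/k$, where $\bar a_k$ has period four and $(\bar a_1,\dots,\bar a_4)=(0,-6,-1,5)$. The numbers $\ell_k=a_{k+1}-a_k$ lie within $\xi$ of the periodic sequence $-6,5,6,-5$. Given a 4-periodic sequence of nonzero numbers $G_k$ and slopes $w_0,w_1,\dots$, define

$$x_1=(a_1,0)^\top,\qquad s_k=\ell_k(1,w_k)^\top,\qquad x_{k+1}=x_k+s_k,\qquad g_k=G_k(-w_{k-1},1)^\top. \tag{5.1}$$

Then $\inf\|g_k\|>0$, $s_k^\top g_{k+1}=0$, and

$$\delta_k:=-s_k^\top g_k=s_k^\top y_k=-\ell_kG_k(w_k-w_{k-1}).$$

Suppose that $w_k$ converges geometrically and that every $\delta_k$ is positive. Lemma 1 in the Appendix then provides a function with these gradients and with $f_k-f_{k+1}=\delta_k$, so that (2.1) holds. It remains to choose $G_k$ and $w_k$ so that each $p_k$ is a positive multiple of $s_k$. We may prescribe any descent direction as $p_1$, by taking

$$M_1=\frac{p_1p_1^\top}{|g_1^\top p_1|}+I-\frac{g_1g_1^\top}{\|g_1\|^2}.$$

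*Case (A).* Take $p_1=s_1$ and

$$(G_1,\dots,G_4)=(2,1,-2,-1),\qquad w_0=3\xi,\quad w_1=4\xi,\quad w_{k+2}=\tfrac23w_k. \tag{5.2}$$

The product $G_k(w_k-w_{k-1})$ equals $2\xi$ for $k=1$ and $-2\xi$ for $k=2$. It is multiplied by $-2/3$ when $k$ increases by two. Hence $\delta_k>0$. In the same way, checking $k=1,2$ shows that $G_{k+1}(w_{k+1}-w_k)=G_k(w_{k+1}-w_{k-1})$ for all $k$. This means that

$$y_k=(G_{k+1}-G_k)(-w_{k+1},1)^\top,\qquad y_k^\top s_{k+1}=0. \tag{5.3}$$

Assume that $p_k$ is a positive multiple of $s_k$ and that $g_k^\top p_k=-q_k$, as is true for $k=1$. Then $y_k^\top p_k=q_k$. So (2.2), with $y_k$ in place of $\widehat y_k$, gives

$$y_k^\top p_{k+1}=0,\qquad g_{k+1}^\top p_{k+1}=-q_{k+1}<0.$$

By (5.3) and $\delta_{k+1}>0$, the vector $p_{k+1}$ is a positive multiple of $s_{k+1}$. This completes the induction.

*Case (C).* We use (5.2) and $p_1=s_1$ again. Since $s_k^\top y_k=\delta_k$, the damping in (2.4) is active only if $\alpha_k>1/(1-\sigma)\ge5$. We show by induction that $\alpha_k<5$ for all $k$, provided $\xi$ is small.

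We have $\alpha_1=1$. Suppose that the run has followed (5.1) up to $x_{k+1}$ without damping. Then $M_{k+1}y_k=s_k$, so $\beta_k=0$. The descent direction $p_{k+1}=-M_{k+1}g_{k+1}$ is orthogonal to $y_k$. Hence $s_{k+1}=\alpha_{k+1}p_{k+1}$ with $\alpha_{k+1}=\delta_{k+1}/q_{k+1}$. By (2.5) and $s_k^\top g_{k+1}=0$,

$$\frac{q_{k+1}}{\delta_k}=\frac12\left[\frac{g_{k+1}^\top A_kg_{k+1}}{y_k^\top A_ky_k}+\Big(\frac{g_{k+1}^\top A_ky_k}{y_k^\top A_ky_k}\Big)^2\right]. \tag{5.4}$$

For each stored index $j\le k$, put

$$\nu=\frac{G_{k+1}}{G_{k+1}-G_k},\qquad z_j=\frac{w_j-w_k}{w_j-w_{k+1}},\qquad W_j=\frac{(s_j^\top y_k)^2}{\delta_j\delta_k}.$$

By (5.1) and (5.3), $s_j^\top g_{k+1}=\nu z_j\,s_j^\top y_k$. Also $z_k=0$ and $W_k=1$.

Let $\xi\to0$. Then $\|g_{k+1}\|^2/\|y_k\|^2\to\nu^2$ and $g_{k+1}^\top y_k/\|y_k\|^2\to\nu$, uniformly in $k$. The numbers $z_j$, $W_j$ and $\delta_{k+1}/\delta_k$ depend only on $k-j$, on the parity of $k$ and, continuously, on the lengths $|\ell_i|$. Since $m$ is fixed, the right-hand side of (5.4) tends, uniformly in $k$, to

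$$Q=\tfrac12\nu^2\big(\langle z^2\rangle+\langle z\rangle^2\big).$$

Here $\langle\cdot\rangle$ is a weighted mean. It gives the limiting weights $W_j$ to the values $z_j$, and weight one to an additional value $z=1$, which comes from the identity term of $A_k$.

If $k$ is even, then $\nu=2/3$ and $\delta_{k+1}/\delta_k\to4/5$. For $j<k$ we have $w_j>w_{k+1}>w_k$, so $z_j>1$. Hence $\langle z\rangle\ge1/2$, $\langle z^2\rangle\ge1/2$ and $Q\ge1/6$. The limit of $\alpha_{k+1}$ is at most $24/5$.

If $k$ is odd, then $\nu=-1$ and $\delta_{k+1}/\delta_k\to5/6$. The slopes $w_{k+1},w_k,w_{k-1},\dots$ are proportional to $2,4,3,6,\frac92,9,\frac{27}4,\dots$. So $z_j\ge1/2$ for all $j<k$, apart from the following two indices, when they are stored:

$$z_{k-1}=-1,\quad W_{k-1}\to\tfrac5{36},\qquad\qquad z_{k-3}=\tfrac15,\quad W_{k-3}\to\tfrac{125}{216}.$$

The weighted sums of $z-\frac13$ and of $z^2-\frac14$ are therefore at least, respectively,

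$$\tfrac23-\tfrac13-\tfrac5{36}\cdot\tfrac43-\tfrac{125}{216}\cdot\tfrac2{15}=\tfrac{23}{324}>0,\qquad \tfrac34-\tfrac14-\tfrac{125}{216}\cdot\tfrac{21}{100}>0 .$$

Thus $Q\ge\frac12(\frac14+\frac19)=\frac{13}{72}$, and the limit of $\alpha_{k+1}$ is at most $60/13$.

Both bounds are smaller than 5. By uniformity, a single small $\xi$ makes the induction work for all $k$.

*Case (B).* Take $\xi=1/4$, $\rho=\sigma^2/16$ and $(G_1,\dots,G_4)=(1,\rho,-1,-\rho)$. Let $w_0=0$ and $p_1=(-R,-1)^\top$, with $R$ large. The remaining slopes are generated by the method itself.

Assume that $p_k=P_k(1,w_k)^\top$, where $P_k$ has the sign of $\ell_k$, and that $-g_k^\top p_k=q_k=\|g_k\|^2$. This is true for $k=1$. Then $\delta_k>0$, and

$$|w_k-w_{k-1}|=\frac{|G_k|(1+w_{k-1}^2)}{|P_k|}. \tag{5.5}$$

Define $x_{k+1}$ and $g_{k+1}$ by (5.1). Since $s_k^\top y_k>0$, formula (2.3) gives $\varphi_k\in[\sigma,1]$. Since $s_k^\top g_{k+1}=0$, formula (2.2) gives $g_{k+1}^\top p_{k+1}=-\|g_{k+1}\|^2$. The first component of $p_{k+1}$ is

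$$P_{k+1}=G_{k+1}w_k+\varphi_k\frac{y_k^\top g_{k+1}}{\|g_k\|^2}P_k .$$

At $w_{k-1}=w_k=0$, the fraction equals $-\rho(1-\rho)$ for odd $k$ and $(1+\rho)/\rho^2$ for even $k$. By continuity, there are $\bar w\in(0,1]$ and $R_0$, depending only on $\sigma$, with the following property. If $|w_{k-1}|,|w_k|\le\bar w$ and $|P_k|\ge R_0$, then

$$\frac{P_{k+1}}{P_k}\le-\frac{\sigma\rho}2\quad(k\text{ odd}),\qquad \frac{P_{k+1}}{P_k}\ge\frac{\sigma}{2\rho^2}\quad(k\text{ even}). \tag{5.6}$$

The product of these two bounds has modulus $\sigma^2/(4\rho)=4$.

Suppose that the conditions for (5.6) hold at all indices below $k$. Then $P_1,\dots,P_k$ follow the sign pattern $-,+,+,-$ of the $\ell_j$, and $|P_j|\ge\sigma\rho\,2^{j-3}R$ for $j\le k$. By (5.5),

$$|w_j-w_{j-1}|\le\frac{16\cdot2^{-j}}{\sigma\rho R}\quad(j\le k),\qquad |w_k|\le\frac{16}{\sigma\rho R}.$$

If $\sigma\rho R\ge\max\{4R_0,16/\bar w\}$, those conditions hold at index $k$ too. The induction therefore continues indefinitely, and $w_k$ converges geometrically. □

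With bounded $\eta_k$, example (B) satisfies every hypothesis of [1, Proposition 1] except (iii), since (ii) follows from (4.5) and (4.6). So condition (iii) cannot simply be deleted from that result. Likewise, the secant equation cannot be deleted from the last statement of Theorem 1.

## 6 Conclusions and future works

When the first damped vector is used in both the PR coefficient and the preconditioner, the strong Wolfe conditions along descent directions are enough for convergence. The damping bounds the spectrum of the preconditioner, and the secant equation bounds the numerator of the coefficient by the decrease of $f$. Under Assumption 1, these facts give the optimal dimension-free order $\varepsilon^{-2}$, and stationarity of all limit points when the level set is compact.

Some questions remain. Our bounds count iterations, not the evaluations made inside the linesearch, and we have not treated the weak Wolfe conditions. The counterexamples use a chosen $M_1$ and chosen admissible steps, so they do not show that a particular linesearch code fails. Our analysis also leaves variant (C) open for $\sigma<4/5$.

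## Appendix

The following interpolation result was used in the proof of Theorem 2.

**Lemma 1** *Let $x_k$ and $g_k$ be given by (5.1), with $\delta_k>0$ for all $k$. Suppose that $|w_k-w_\infty|=O(\vartheta^k)$ for some $w_\infty\in\mathbb R$ and $\vartheta\in(0,1)$. Then there is $f\in C^\infty(\mathbb R^2)$, with compact level sets and bounded Hessian, such that*

$$\nabla f(x_k)=g_k,\qquad f(x_k)-f(x_{k+1})=\delta_k .$$

*Moreover, $x_{k+1}$ is a strict local minimizer of $f$ on the line $x_k+\mathbb Rs_k$.*

*Proof:* Write $x=(a,h)^\top$ and $x_k=(a_k,h_k)^\top$. The increments of $h_k-w_\infty a_k$ are $\ell_k(w_k-w_\infty)$, so this sequence converges geometrically to some $h_\infty$. The affine change of variable $h\mapsto h-w_\infty a-h_\infty$ preserves the form of $s_k$ and $g_k$, with $w_k-w_\infty$ in place of $w_k$. It also preserves $\delta_k$ and all the conclusions. We may thus assume that $w_k$, $h_k$ and $f_k:=\sum_{j\ge k}\delta_j$ are all $O(\vartheta^k)$.

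Let $r_k=\xi/(4k^2)$. The interval $[a_k-r_k,a_k+r_k]$ lies in $(\bar a_k-\frac13,\bar a_k+\frac13)$. These intervals are pairwise disjoint, because distinct values of $\bar a_k$ differ by at least one and

$$a_k-a_{k+4}\ge\frac{4\xi}{5k^2}>r_k+r_{k+4}.$$

Choose $G\in C^\infty(\mathbb R)$ equal to $G_i$ on $[\bar a_i-\frac13,\bar a_i+\frac13]$ for $i=1,\dots,4$. Choose $\psi\in C^\infty(\mathbb R)$ supported in $[-1,1]$ and equal to one near zero. Define

$$\tilde f(a,h)=G(a)h+\sum_{k\ge1}\psi\Big(\frac{a-a_k}{r_k}\Big)\Big[f_k-G_kh_k-G_kw_{k-1}(a-a_k)+2^{-k}(a-a_k)^2\Big].$$

For each $i$, the $i$-th derivative of the $k$-th term is uniformly $O\big(k^{2i}(\vartheta^k+2^{-k})\big)$. These bounds are summable in $k$, so $\tilde f\in C^\infty$. Near $x_k$ we have

$$\tilde f(x)=f_k+g_k^\top(x-x_k)+2^{-k}(a-a_k)^2 .$$

This gives the required values and gradients. It also gives the minimizing property, since $g_{k+1}^\top s_k=0$ and $\ell_k\neq0$.

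Finally, let $\chi$ be a smooth compactly supported function, equal to one on an open ball containing the bounded sequence $\{x_k\}$. The function $f=\chi\tilde f+(1-\chi)\|x\|^2$ has all the stated properties. □

## References

1. Al-Baali, M., Caliciotti, A., Fasano, G., Roma, M.: Exploiting damped techniques for nonlinear conjugate gradient methods. Mathematical Methods of Operations Research **86**, 501–522 (2017). Numbering refers to the version of May 24, 2017
2. Al-Baali, M., Caliciotti, A., Fasano, G., Roma, M.: Quasi-Newton based preconditioning and damped quasi-Newton schemes for nonlinear conjugate gradient methods. In: Numerical Analysis and Optimization. Springer (2018)
3. Buckley, A.G.: A combined conjugate-gradient quasi-Newton minimization algorithm. Mathematical Programming **15**, 200–210 (1978)
4. Caliciotti, A., Fasano, G., Roma, M.: Novel preconditioners based on quasi–Newton updates for nonlinear conjugate gradient methods. Optimization Letters **11**, 835–853 (2017)
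5. Caliciotti, A., Fasano, G., Roma, M.: Preconditioned nonlinear conjugate gradient methods based on a modified secant equation. Applied Mathematics and Computation **318**, 196–214 (2018)
6. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Mathematical Programming **184**, 71–120 (2020)
7. Chan–Renous-Legoubin, R., Royer, C.W.: A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression. EURO Journal on Computational Optimization **10**, 100044 (2022)
8. Dai, Y.H.: Convergence properties of the BFGS algorithm. SIAM Journal on Optimization **13**, 693–701 (2002)
9. Dai, Y.H., Han, J., Liu, G., Sun, D., Yin, H., Yuan, Y.X.: Convergence properties of nonlinear conjugate gradient methods. SIAM Journal on Optimization **10**, 345–358 (1999)
10. Dai, Y.H., Liao, L.Z.: New conjugacy conditions and related nonlinear conjugate gradient methods. Applied Mathematics and Optimization **43**, 87–101 (2001)
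11. Diao, R.: Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686 (2026)
12. Gilbert, J.C., Nocedal, J.: Global convergence properties of conjugate gradient methods for optimization. SIAM Journal on Optimization **2**, 21–42 (1992)
13. Grippo, L., Lucidi, S.: A globally convergent version of the Polak–Ribière conjugate gradient method. Mathematical Programming **78**, 375–391 (1997)
14. Kimiaei, M., Babaie-Kafaki, S.: Safeguarded learning-assisted nonlinear conjugate gradient methods. arXiv:2611.25707 (2026)
15. Li, D.H., Fukushima, M.: A modified BFGS method and its global convergence in nonconvex minimization. Journal of Computational and Applied Mathematics **129**, 15–35 (2001)
16. Liu, D.C., Nocedal, J.: On the limited memory BFGS method for large scale optimization. Mathematical Programming **45**, 503–528 (1989)
17. Powell, M.J.D.: Algorithms for nonlinear constraints that use Lagrangian functions. Mathematical Programming **14**, 224–248 (1978)
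18. Powell, M.J.D.: Nonconvex minimization calculations and the conjugate gradient method. In: Numerical Analysis, Lecture Notes in Mathematics, vol. 1066, pp. 122–141. Springer, Berlin (1984)
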